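# How hard is it to compute the firing rate of a periodically driven spiking neuron?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A polynomial-time computable input can make the potential of a leaky integrate-and-fire (LIF) neuron #P-hard to compute. This known bound concerns the linear dynamics below the threshold and involves no spike. We ask what threshold and reset add. We answer this for the firing rate of one neuron under periodic input, viewed as a function of a constant bias, with rate and bias both resolved to $n$ binary digits. For every polynomial-time computable periodic input, the task is solvable in polynomial space. For some smooth such input of arbitrarily small amplitude it is PSPACE-complete, although the subthreshold potential is polynomial-time computable. In contrast, it is solvable in polynomial time if the input is also analytic or in a Gevrey class. The boundary is nearly sharp: $k$-th derivatives of size $\exp(O(k\log k))$ guarantee polynomial time, whereas $\exp(O(k^{1+\gamma}))$ permits PSPACE-completeness for every $\gamma>0$.

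## 1 Introduction

Spiking neural networks are formulated in continuous time but are usually run on digital hardware. Fono, Boche, and Kutyniok showed that this can be expensive even for one LIF neuron. They found a *complexity blowup*: an input that is computable in polynomial time can produce a #P-hard response. Fono et al. (2026) showed that #P is also an upper bound for the underlying linear equations.

Both results omit firing and reset. The hardness they establish is that of integration, and it is present in any RC circuit. They leave open whether the spikes themselves are hard to compute.

Does spiking cause a complexity blowup of its own? We study this question for the *rate curve* (or f–I curve), which gives the long-run number of spikes per unit time as a function of a constant bias current. The rate is the most common neural code and the usual proxy for energy consumption. To stay within the input class of the earlier work, we take a signal on $[0,1]$ and repeat it periodically.

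**Contributions** We prove three results for a single neuron with fixed, polynomial-time computable time constants. Accuracy always refers to both axes of the rate curve.

- For every polynomial-time periodic input, the rate curve is computable in polynomial space.
- For a suitable smooth input, it is PSPACE-complete, while the subthreshold dynamics have no blowup at all. The hard instances have low rates and lie near the onset of firing.
- For polynomial-time inputs that are analytic or Gevrey, the rate curve is computable in polynomial time. No arithmetic condition on the rate is needed, and the current may drop below the threshold.

Thus spiking raises the worst-case complexity from #P to PSPACE, but it creates no blowup of the rate curve for analytic inputs.

## 2 Methods

**Continuous-time Model** We normalize the resting potential to $0$, the threshold to $1$, and the period of the input to $1$. The potential $u$ and the current $I$ obey

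$$\tau_m u'=-u+I,\qquad \tau_s I'=-I+I_e(t)+\mu. \tag{1}$$

Here $I_e$ is continuous and $1$-periodic, and $\mu\in\mathbb R$ is the *bias*. The constants $\tau_m,\tau_s>0$ are fixed and polynomial-time computable. We start from $u(0)<1$. Whenever $u$ reaches $1$, the neuron spikes and $u$ is reset to $0$.

**Definition 1.** *The* rate curve *of $I_e$ is*
$$\rho(\mu)=\lim_{T\to\infty}\frac{\#\{\text{spikes in }[0,T]\}}{T}.$$

The limit exists, does not depend on the initial values, and is continuous and nondecreasing in $\mu$ (Lemma 10).

**Complexity Theory** We use the bit model of Ko (1991) and write $\mathrm{Pol}([0,1])$ for the polynomial-time computable functions on $[0,1]$. A periodic input is said to belong to this class if its restriction does.

For $I_e=0$ and $\mu>1$, we have $\rho(\mu)=1/\big(\tau_m\ln\frac{\mu}{\mu-1}\big)$. This function has no polynomial modulus of continuity at $\mu=1$. It therefore fails to be polynomial-time computable in Ko's sense for a trivial reason. We remove this artifact by asking for the graph of $\rho$.

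**Definition 2.** *Fix a compact interval of biases. An algorithm* computes the rate curve *if, given a rational $\mu$ in this interval and $n\in\mathbb N$, it returns a rational $r$ with*
$$\rho(\mu-2^{-n})-2^{-n}\le r\le\rho(\mu+2^{-n})+2^{-n}. \tag{2}$$
*Time and space are measured in $n$ plus the bit length of $\mu$.*

The tolerance in $\mu$ only strengthens lower bounds. It costs little in upper bounds: by monotonicity, (2) with $2n$ in place of $n$ gives $\rho(\mu)$ to within $2^{1-n}$ outside a set of biases of measure $O(2^{-n})$.

A *piecewise polynomial* is given by finitely many rational break points and full lists of rational coefficients. It need not be continuous. Its *size* is its bit length.

**Definition 3.** *An input $I_e$ is* explicit *if a piecewise polynomial within $2^{-n}$ of $I_e$ on $[0,1]$ can be computed in time polynomial in $n$.*

## 3 Results

**Complexity blowup caused by spiking** We begin with a general upper bound.

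**Theorem 4.** *The rate curve of every periodic $I_e\in\mathrm{Pol}([0,1])$ is computable in polynomial space.*

The main result is that an arbitrarily weak ripple on a constant current attains this bound.

**Theorem 5.** *Let $\gamma>0$ and $k_0\in\mathbb N$. There is a $1$-periodic input $I_e\in\mathcal C^\infty(\mathbb R)\cap\mathrm{Pol}([0,1])$ with the following properties.*

*(a) $\|I_e^{(k)}\|_\infty\le\gamma$ for $k\le k_0$, and $\|I_e^{(k)}\|_\infty\le\exp(O(k^{1+\gamma}))$ for $k\ge1$.*

*(b) Without the threshold, the solution of (1) is polynomial-time computable on $[0,1]$ whenever the bias and the initial values are.*

*(c) Computing the rate curve on $[1,2]$ is PSPACE-hard. The truth of a quantified Boolean formula can be decided in polynomial time from one answer to (2).*

**Corollary 6.** *The rate curves of all periodic inputs in $\mathrm{Pol}([0,1])$ are computable in polynomial time if and only if $\mathrm P=\mathrm{PSPACE}$.*

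**Remark 7.** *Leak and spiking are both needed, unless $\mathrm P^{\#\mathrm P}=\mathrm{PSPACE}$. Without the threshold, the solution is an integral of the input and can be computed with a #P oracle. Without the leak, that is, for $\tau_mu'=I$, the rate curve is $\max\{0,\mu+\int_0^1I_e\}/\tau_m$ and is determined by one integral.*

**Inputs without complexity blowup** Direct simulation needs on the order of $2^n$ spikes to guarantee $n$ digits of the rate. For regular inputs, almost all of these spikes can be skipped.

**Theorem 8.** *The rate curve of every explicit input is computable in polynomial time. In particular, this holds for every periodic $I_e\in\mathrm{Pol}([0,1])$ that satisfies a Gevrey condition $\|I_e^{(k)}\|_\infty\le C^{k+1}(k!)^s$ for some $C,s\ge1$ and all $k$.*

**Remark 9.** *Theorem 8 covers sinusoids and other analytic inputs in $\mathrm{Pol}([0,1])$, as well as continuous piecewise polynomial inputs. The Gevrey condition says that $\|I_e^{(k)}\|_\infty\le\exp(O(k\log k))$. By Theorem 5(a), $k\log k$ cannot be replaced by $k^{1+\gamma}$ for any $\gamma>0$, unless $\mathrm P=\mathrm{PSPACE}$.*

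## 4 Discussion

**Related work** The closest results are the subthreshold bounds of Fono, Boche, and Kutyniok and of Fono et al. (2026). They build on Friedman (1984) and Boche and Pohl (2021).

Kawamura (2010) proved that Lipschitz initial value problems can be PSPACE-complete. We borrow his idea of evaluating a quantified Boolean formula in order-preserving scalar dynamics, with intermediate results held in low digits. Kawamura et al. (2014) obtained PSPACE-hardness for $\mathcal C^1$ right-hand sides and hardness for the counting hierarchy for $\mathcal C^k$ right-hand sides. In those works a function of time and state is designed. Here the equation is fixed, and only a $\mathcal C^\infty$ signal of one variable is free. Hiding irregular structure at a flat point is reminiscent of Hall (1981).

The description of a periodically driven neuron by a circle map is classical (Keener, Hoppensteadt, and Rinzel 1981; Brette 2004). So are the continued-fraction recursion and Denjoy's distortion argument, which we use for Theorem 8 (de Melo and van Strien 1993). Algorithms based on this recursion appear in Bruin (1992), Belova (2015), and Belk, Hyde, and Moore (2022). The extrapolation method of Seara and Villanueva (2006) assumes a Diophantine rotation number. For Theorem 8 we need a bit bound that also holds when partial quotients are exponentially large. We obtain it from finite differences of near-identity maps, a device also used by Gelfreich and Vieiro (2018). The role of Gevrey classes and piecewise polynomials in real complexity theory is known from Kawamura et al. (2015) and Konečný and Neumann (2021).

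**Conclusion** The reset passes the phase of one spike on to the next, and the leak magnifies tiny features of the input while the neuron waits. Together they let one neuron carry out any polynomial-space computation and display the result in its firing rate.

Our hard biases accumulate at the onset of firing, where the rate tends to zero. We do not determine the complexity for smooth inputs whose current stays above the threshold. We have also not optimized the polynomial in Theorem 8.

## References

Alsedà, L.; Llibre, J.; and Misiurewicz, M. 2000. *Combinatorial Dynamics and Entropy in Dimension One*. World Scientific, 2nd edition.

Arora, S.; and Barak, B. 2009. *Computational Complexity: A Modern Approach*. Cambridge University Press.

Basu, S.; Pollack, R.; and Roy, M.-F. 2006. *Algorithms in Real Algebraic Geometry*. Springer, 2nd edition.

Belk, J.; Hyde, J.; and Moore, J. T. 2022. A piecewise linear homeomorphism of the circle which is periodic under renormalization. arXiv:2211.05825.

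Belova, A. 2015. Rigorous enclosures of rotation numbers by interval methods. arXiv:1509.07272.

Boche, H.; and Pohl, V. 2021. Complexity blowup in simulating analog linear time-invariant systems on digital computers. *IEEE Trans. Signal Process.*, 69: 5005–5020.

Brette, R. 2004. Dynamics of one-dimensional spiking neuron models. *J. Math. Biol.*, 48: 38–56.

Bruin, H. 1992. Numerical determination of the continued fraction expansion of the rotation number. *Physica D*, 59: 158–168.

de Melo, W.; and van Strien, S. 1993. *One-Dimensional Dynamics*. Springer.

Fono, A.; Boche, H.; and Kutyniok, G. How to realize efficient Spiking Neural Networks?

Fono, A.; Wedlich, N.; Boche, H.; and Kutyniok, G. 2026. Complexity Theory meets Ordinary Differential Equations. arXiv:2604.09790.

Friedman, H. 1984. The computational complexity of maximization and integration. *Adv. Math.*, 53: 80–98.

Gelfreich, V.; and Vieiro, A. 2018. Interpolating vector fields for near identity maps and averaging. *Nonlinearity*, 31: 4263–4289.

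Hall, G. R. 1981. A $C^\infty$ Denjoy counterexample. *Ergodic Theory Dynam. Systems*, 1: 261–272.

Kawamura, A. 2010. Lipschitz continuous ordinary differential equations are polynomial-space complete. *Comput. Complexity*, 19: 305–332.

Kawamura, A.; Müller, N.; Rösnick, C.; and Ziegler, M. 2015. Computational benefit of smoothness. *J. Complexity*, 31: 689–714.

Kawamura, A.; Ota, H.; Rösnick, C.; and Ziegler, M. 2014. Computational complexity of smooth differential equations. *Log. Methods Comput. Sci.*, 10(1).

Keener, J. P.; Hoppensteadt, F. C.; and Rinzel, J. 1981. Integrate-and-fire models of nerve membrane response to oscillatory input. *SIAM J. Appl. Math.*, 41: 503–517.

Ko, K.-I. 1991. *Complexity Theory of Real Functions*. Birkhäuser.

Konečný, M.; and Neumann, E. 2021. Representations and evaluation strategies for feasibly approximable functions. *Computability*, 10: 63–89.

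Seara, T. M.; and Villanueva, J. 2006. On the numerical computation of Diophantine rotation numbers of analytic circle maps. *Physica D*, 217: 107–120.

## A Proofs

Throughout, $\lambda=1/\tau_m$. Positive constants $c,C$ may depend on the input, the time constants, and the range of biases. A superscript on a map denotes iteration.

### Proof of Theorem 4

**Outline** We express the rate through the rotation number of a monotone circle map. A small error in this map is dominated by a small change of the bias, so the map may be iterated with rounding.

**Definition and Notation** Let $\mathcal M$ be the set of continuous nondecreasing $f:\mathbb R\to\mathbb R$ with $f(x+1)=f(x)+1$. We use the following facts (Alsedà, Llibre, and Misiurewicz 2000).

- Every $f\in\mathcal M$ has a rotation number satisfying $|f^k(x)-x-k\operatorname{rot}f|\le1$ for all $x$ and $k$.
- The rotation number is nondecreasing in $f$ and continuous in the uniform norm.
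- If $f^k(x)\ge x+p$ for some $x$ and some integer $p$, then $\operatorname{rot}f\ge p/k$. The same holds with both inequalities reversed.

We call $r$ an *$\varepsilon$-solution* for $f$ if
$$\operatorname{rot}(f-\varepsilon)-\varepsilon\le r\le\operatorname{rot}(f+\varepsilon)+\varepsilon.$$

Let $v$ be the periodic potential that solves (1) for $\mu=0$ without the threshold. Put $\mu_0=1-\max v$ and $h_\mu=v+\mu-1$. For $\mu>\mu_0$ define
$$A_\mu(t)=\max_{s\le t}h_\mu(s)e^{\lambda s},\qquad a=\lambda^{-1}\ln A_\mu,\qquad b=\lambda^{-1}\ln\big(A_\mu+e^{\lambda t}\big).$$
The maximum is attained in $[t-1,t]$. Moreover, $A_\mu(t+1)=e^\lambda A_\mu(t)$ and
$$(\mu-\mu_0)e^{\lambda(t-1)}\le A_\mu(t)\le(\mu-\mu_0)e^{\lambda t}. \tag{3}$$
Since $h_\mu+h_\mu'/\lambda$ is bounded, $A_\mu$ is $C$-Lipschitz as a function of $e^{\lambda t}$. Hence $a,b\in\mathcal M$, the map $a$ is $C/(\mu-\mu_0)$-Lipschitz, and $b$ has a $C$-Lipschitz inverse. We set
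$$f_\mu=a\circ b^{-1}\in\mathcal M.$$
By (3),
$$\operatorname{rot}f_\mu\le\max(a-b)\le-\lambda^{-1}\ln\Big(1+\frac1{\mu-\mu_0}\Big)\le-c. \tag{4}$$

**Auxiliary Results**

**Lemma 10.** *For all initial values, $\rho(\mu)=0$ if $\mu\le\mu_0$ and $\rho(\mu)=-1/\operatorname{rot}f_\mu$ if $\mu>\mu_0$. The function $\rho$ is continuous and nondecreasing. For $\mu_0<\mu<\mu+\delta$ in a bounded range, $f_{\mu+\delta}\ge f_\mu+c\delta$.*

*Proof.* First let $I$ be periodic. Then
$$u(t)=1+h_\mu(t)-y(t)e^{-\lambda t}, \tag{5}$$
where $y$ is constant between spikes and increases by $e^{\lambda t_k}$ at the spike time $t_k$. We always have $h_\mu e^{\lambda t}\le y$, and $h_\mu(t_k)e^{\lambda t_k}=y(t_k-)$.

If $\mu\le\mu_0$, a spike requires $y\le0$, so there are only finitely many.

If $\mu>\mu_0$, there are infinitely many spikes, and $A_\mu(t_k)=y(t_k-)$ once $t_k\ge1$. Thus $a(t_{k+1})=b(t_k)$, which means $f_\mu(a(t_{k+1}))=a(t_k)$. As $a(t)-t$ is bounded, $t_k/k\to-\operatorname{rot}f_\mu$. The resulting rate is continuous for $\mu>\mu_0$ because $f_\mu$ depends continuously on $\mu$. It is continuous at $\mu_0$ by (4).

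To compare two biases, fix $x$ and choose $t,\tilde t$ with
$$A_\mu(t)+e^{\lambda t}=e^{\lambda x}=A_{\mu+\delta}(\tilde t)+e^{\lambda\tilde t}.$$
Write $z=A_\mu(t)$ and $\tilde z=A_{\mu+\delta}(\tilde t)$. Then $\tilde t\le t$ and $\tilde z-z=e^{\lambda t}-e^{\lambda\tilde t}$. Therefore
$$\tilde z\ge A_\mu(\tilde t)+\delta e^{\lambda(\tilde t-1)}\ge z-C(\tilde z-z)+\delta e^{\lambda(\tilde t-1)}.$$
With (3) this gives $\tilde z-z\ge c\delta\tilde z$. Hence $f_{\mu+\delta}(x)-f_\mu(x)=\lambda^{-1}\ln(\tilde z/z)\ge c\delta/\lambda$. In particular, the rate is nondecreasing.

For general initial values, $I$ is within $\delta$ of the periodic current after some time $T$. Let $w$ be the potential without resets from time $T$ on. The $(k+1)$-st spike after $T$ is the first time at which $(w-1)e^{\lambda t}$ reaches $\sum_{j\le k}e^{\lambda t_j}$. By induction on $k$, a larger $w$ gives earlier spikes. Compare with the neurons that have the same potential at $T$ and carry the periodic currents for $\mu\pm\delta$. The lower and upper rates then lie between $\rho(\mu-\delta)$ and $\rho(\mu+\delta)$. Let $\delta\to0$. □

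**Lemma 11.** *To answer (2), it suffices to approximate $\mu_0$ within $2^{-n-2}$ and, when $\mu-\mu_0\ge2^{-n-1}$, to find an $\varepsilon$-solution for $f_\mu$ with $\varepsilon=c2^{-n}$.*

*Proof.* Put $\delta=2^{-n}$. The approximation of $\mu_0$ certifies either $\mu-\delta\le\mu_0$ or $\mu-\mu_0\ge\delta/2$. In the first case, $0$ is a valid answer. In the second, Lemma 10 shows that an $\varepsilon$-solution $r$ satisfies
$$\operatorname{rot}f_{\mu-\delta/4}-\varepsilon\le r\le\operatorname{rot}f_{\mu+\delta/4}+\varepsilon.$$
By (4), these numbers are negative and bounded away from zero. There $x\mapsto-1/x$ is increasing and Lipschitz, so $-1/r$ satisfies (2). □

**Proof of Theorem 4** The periodic solution of $y'=\kappa(x-y)$ is
$$y(t)=\kappa e^{-\kappa t}\Big(\int_0^te^{\kappa s}x(s)\,ds+\frac1{e^\kappa-1}\int_0^1e^{\kappa s}x(s)\,ds\Big). \tag{6}$$
Applying (6) twice with Riemann sums, we compute $v$ in polynomial space. Maximization over a grid gives $\mu_0$ and $A_\mu$, and bisection gives $b^{-1}$. All Lipschitz constants are $2^{O(n)}$, so $f_\mu$ can be evaluated within $\varepsilon$ in polynomial space.

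Start from $x_0=0$ and perform $k=\lceil1/\varepsilon\rceil$ such evaluations, rounding each result. Monotonicity gives
$$(f_\mu-\varepsilon)^k(0)\le x_k\le(f_\mu+\varepsilon)^k(0).$$
Thus $x_k/k$ is an $\varepsilon$-solution, and Lemma 11 applies. □

### Proof of Theorem 5

**Outline** We construct a monotone map on a finite line whose traversal time reveals the truth value of a formula. We then give the periodic potential one narrow peak for each point of the line. The neuron spikes only at peaks. Their heights make it follow the map, and the bias selects the formula.

**Definition and Notation** Encode quantified Boolean formulas by nonnegative integers. Let $\chi(i)\in\{0,1\}$ be the truth value of formula $i$, with $\chi(i)=0$ for invalid codes. Computing $\chi$ is PSPACE-complete (Arora and Barak 2009). For a given $n$ put
$$W=2^n,\qquad X=2^{n+3},\qquad \ell=2^{n+1}-1,\qquad J=XW(\ell+3).$$
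Then $WJ\le2^{4n+5}$.

**Auxiliary Results**

**Lemma 12.** *There is a nondecreasing map $\Psi:\{0,\dots,WJ-1\}\to\{1,\dots,J\}$, computable in time polynomial in $n$, with the following properties for $0\le w<W$. We have $\Psi(Wj+w)>j$ for $0\le j<J$. The iteration $j\mapsto\Psi(Wj+w)$, started at $0$, reaches $J$ after exactly*
$$K_w=W(\ell+3)-w-\chi(w)$$
*steps.*

*Proof.* Let $i<W$. After adding dummy variables, $\chi(i)$ is the value of a complete binary tree of depth $n$ with $\wedge$ and $\vee$ gates and constant leaves. Evaluate it in postfix order, keeping the stack in the low bits of an integer $x$. The possible operations are
$$x\mapsto2x,\qquad x\mapsto2x+1,$$
$$x\mapsto2\lfloor x/4\rfloor+[x\bmod4=3],\qquad x\mapsto2\lfloor x/4\rfloor+[x\bmod4\ge1].$$
All four are nondecreasing. There are $\ell$ operations $O_{i,1},\dots,O_{i,\ell}$, and $O_{i,k}$ can be found in polynomial time by descending the tree. The stack height is at most $n+1$. A starting value $x\le2$ is therefore transformed into $2x+\chi(i)$, and all intermediate values are below $X$.

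Write $j=X\big((\ell+3)i+k\big)+x$, with *stage* $i<W$, *layer* $0\le k\le\ell+2$, and $0\le x<X$. Define
$$\Psi(Wj+w)=X\big((\ell+3)i+k+1\big)+\psi,$$
where $\psi$ is as follows.

- For $k=0$, $\psi$ is $0$, $1$, or $2$ according as $(x,w)$ is lexicographically smaller than, equal to, or larger than $(0,i)$.
- For $1\le k\le\ell$, $\psi=\min\{O_{i,k}(x),X-1\}$.
- For $k=\ell+1$, $\psi=0$ if $x\le2$ and $\psi=X$ otherwise.
- For $k=\ell+2$, $\psi=0$.

Within a layer, $\psi$ is nondecreasing in $(x,w)$, and $0\le\psi\le X$. Hence $\Psi$ is nondecreasing, and it exceeds $j$.

The orbit enters every stage with $k=x=0$. It arrives in layer $\ell+1$ with $x\ge3$ exactly when $i<w$, or when $i=w$ and $\chi(w)=1$. In these $w+\chi(w)$ stages it skips the last layer. □

For $0\le j\le J$, let $c_j$ be the number of $P\in\{0,\dots,WJ-1\}$ with $\Psi(P)\le j$. Binary search computes $c_j$ in polynomial time. We have $0\le c_j\le Wj$, and for $P<WJ$,
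$$\Psi(P)\le j\iff P<c_j. \tag{7}$$

We now define the input. Choose an integer $\alpha\ge4$ with $2/(\alpha-2)\le\gamma$, and put
$$\delta_n=2^{-3n^2},\qquad M_n=n^\alpha,\qquad E_n=e^{-\lambda M_n}.$$
Let $\varphi:\mathbb R\to[0,1]$ be the usual bump built from $e^{-1/x}$, equal to $1$ on $[-\frac1{20},\frac1{20}]$ and to $0$ outside $(-\frac1{10},\frac1{10})$. It satisfies $\|\varphi^{(k)}\|_\infty\le C^{k+1}(k!)^2$, and $\varphi,\varphi',\varphi''$ are polynomial-time computable. With $W,J,c_j$ taken at level $n$, set
$$g_n(x)=2-\sum_{j=0}^J\big(2-\lambda\delta_n(Wj-c_j)\big)\varphi(x-Wj),$$
$$g(t)=\sum_{n\ge n_0}E_n\,g_n(t/\delta_n),\qquad |t|\le\tfrac12.$$
For large $n_0$ we have $0\le g_n\le2$, and $g$ is constant near $\pm\frac12$. Extend $g$ periodically and define
$$I_e=-\Big(1+\tau_s\frac d{dt}\Big)\Big(1+\tau_m\frac d{dt}\Big)g.$$
Then $v=-g$.

Fix $n\ge n_0$ and drop the index $n$ from $\delta$, $M$, $E$. We call the set of $t=\delta x$ with $|x-Wj|<\frac1{10}$ *window $j$*. As $n\to\infty$,
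$$E=o(\delta),\qquad(\delta WJ)^2=o(\delta),\qquad\sum_{n'>n}E_{n'}=o(E\delta),\qquad\delta(WJ+1)=o(\delta_{n-1}).$$
By the last relation and $c_0=0$, the terms of $g$ with index below $n$ vanish on all windows. Consequently, for $|t|\le\frac12$:

- outside the windows, $g\ge2E$;
- in window $j$, $\ \lambda\delta(Wj-c_j)\le g/E\le3$;
- at the center of window $j$, $\ g/E=\lambda\delta(Wj-c_j)+o(\delta)$.

**Lemma 13.** *Let $n_0$ be large and $0\le w<W$. Let the current be periodic and*
$$\mu=1+E\big(1-\lambda\delta(w+\tfrac12+\xi)\big),\qquad|\xi|\le\tfrac1{10}. \tag{8}$$
*Suppose $u(s)=0$ for some $s$ in window $j'$. If $j'<J$, the next spike lies in window $\Psi(Wj'+w)$ shifted by $M$. If $j'=J$, it lies in window $0$ shifted by $M+1$.*

*Proof.* Write $h=h_\mu=\mu-1-g$ and $s=\delta x'$. By (5), the next spike is the first $t>s$ with
$$h(t)\ge(1+h(s))e^{-\lambda(t-s)}. \tag{9}$$
Since $h(s)=O(E)$, the right side is positive. Hence $g(t)<E$, so $t=N+\delta x$ for some integer $N\ge0$ and some $\delta x$ in a window $j$.

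Divide (9) by $E$. The right side becomes
$$e^{\lambda(M-N)}\big(1-\lambda\delta(x-x')+o(\delta)\big).$$
The left side is at most
$$1-\lambda\delta\big(w+\tfrac12+\xi+Wj-c_j\big),$$
with equality up to $o(\delta)$ at the center of the window. Both expressions in large parentheses, and the latter bound, are such that the two sides equal $e^{\lambda(M-N)}(1+o(1))$ and at most $1$, respectively. So (9) fails for $N<M$.

Let $N=M$ and $P=Wj'+w$. The left side minus the right side is at most
$$\lambda\delta\big(c_j-P-\tfrac12+\theta\big),\qquad|\theta|\le\tfrac3{10}+o(1).$$
At the center of the window there is equality, for some $\theta$ obeying the same bound. Thus (9) fails throughout window $j$ if $c_j\le P$, and it holds at the center if $c_j\ge P+1$.

For $j'<J$, the claim now follows from (7). For $j'=J$, we have $c_j\le P$ for all $j$, so no spike occurs with $N=M$. For $N=M+1$, (9) holds at the center of window $0$, which is the first window. All error terms are uniform in $w,j,j'$, so one choice of $n_0$ suffices. □

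**Proof of Theorem 5** (a) For $k\ge1$,
$$\|g^{(k)}\|_\infty\le2\|\varphi^{(k)}\|_\infty\sum_{n\ge n_0}e^{3kn^2-\lambda n^\alpha}\le\exp\big(O(k^{\alpha/(\alpha-2)})\big).$$
The series for $g$ converges in every $\mathcal C^k$, and its sum tends to zero there as $n_0\to\infty$. This proves smoothness and (a).

(b) To compute $g$, $g'$, or $g''$ to $m$ digits, it suffices to sum $O(m)$ terms. At a given point, each term involves at most one bump and one number $c_j$. Since these functions are Lipschitz, they and $I_e$ are in $\mathrm{Pol}([0,1])$. The solution without threshold differs from $(\mu-g,\ \mu-g-\tau_mg')$ by a solution of the homogeneous equation, which gives (b).

(c) Given a formula $w$, take the least $n\ge n_0$ with $2^n>w$, and let $\mu$ be as in (8). By Lemma 10 we may start with periodic current and $u(0)=0$. By Lemmas 12 and 13, the neuron then passes repeatedly from window $0$ to window $J$ and back. Each cycle contains $K_w+1$ spikes and advances by $(K_w+1)M+1$ periods. Therefore
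$$\rho(\mu)=\Big(M+\frac1{K_w+1}\Big)^{-1}$$
on the whole interval (8).

This interval has length $2^{-O(n^\alpha)}$, and its midpoint can be approximated in polynomial time. The two possible rates, for $\chi(w)=0$ and $\chi(w)=1$, are known rationals that differ by at least $2^{-O(n)}$. One answer to (2) near the midpoint, with $O(n^\alpha)$ digits, therefore determines $\chi(w)$. □

Corollary 6 follows from Theorems 4 and 5.

### Proof of Theorem 8

**Outline** We approximate $f_\mu$ by a piecewise polynomial and run the continued-fraction recursion on its return maps. These maps are exponentially long compositions, but a distortion estimate shows that they have short approximate descriptions. Large partial quotients are handled by extrapolation.

**Definition and Notation** A *spline* is a continuous piecewise polynomial together with a positive rational lower bound on its derivative. The bound counts toward the size.

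Linear programming, approximation of polynomial roots, and deciding systems of univariate polynomial inequalities take polynomial time (for the latter two, see Basu, Pollack, and Roy 2006). In particular, we can compare a composition of two piecewise polynomials with a polynomial in the uniform norm.

An interval $K$ is *$B$-regular* for $H$ if $H|_K$ extends holomorphically, with modulus at most $2^B$, to the disc of radius $|K|$ about the midpoint of $K$. The Taylor polynomial of degree $D$ then approximates $H$ on $K$ within $2^{B-D}$.

A function on $[-2,2]$ with values in $[-2,2]$ is *$B$-tame* if it is $2^B$-Lipschitz and, at each depth of repeated bisection of $[-2,2]$, at most $B$ intervals fail to be $B$-regular.

We write $\pi_K$ for the nearest-point projection onto $K$. Tolerances $\eta$ are negative powers of two, and they contribute $\log(1/\eta)$ to the input length.

**Main Result**

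**Theorem 14.** *Let $F\in\mathcal M$ be given by a spline on $[0,1]$. An $\varepsilon$-solution for $F$ can be computed in time polynomial in the size of the spline and in $\log(1/\varepsilon)$.*

**Auxiliary Results**

**Lemma 15 (fitting).** *Suppose $H$ is within $\eta$ of a polynomial of degree at most $D$ on $K$. From values within $\eta$ of $H$ at $2D^2+1$ equidistant points spanning $K$, one can compute in polynomial time a polynomial within $10\eta$ of $H$ on $K$.*

*Proof.* By Markov's inequality, the maximum on $K$ of a polynomial of degree at most $D$ is at most twice its maximum on the grid. Linear programming finds such a polynomial within $2\eta$ of the data. It is within $4\eta$ of the assumed one on the grid, hence within $8\eta$ on $K$. Rescale $K$ to $[-1,1]$ and round the coefficients to multiples of $\eta/(D+1)$. □

**Lemma 16 (compression).** *Let $H$ be $B$-tame, and let $\tilde H$ be a composition of two piecewise polynomials within $\eta$ of $H$. From $\tilde H,B,\eta$ one can compute in polynomial time a piecewise polynomial within $12\eta$ of $H$. Its size is bounded by a fixed polynomial in $B$ and $\log(1/\eta)$.*

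*Proof.* Put $D=B+\log_2(1/\eta)$ and start with $K=[-2,2]$. Run the procedure of Lemma 15 on values of $\tilde H$. Accept the result if it exists and is within $11\eta$ of $\tilde H$ on $K$. Otherwise bisect $K$.

An interval is accepted whenever it is $B$-regular or has length at most $2^{-B}\eta$. So the depth is at most $D+2$, and at most $B$ intervals are bisected at each depth. Accepted polynomials are bounded on their intervals, so their rescaled and rounded coefficients have $O(D)$ bits. □

**Lemma 17 (monotone approximation).** *Let $\tilde H$ be a piecewise polynomial of size $s$ within $\eta$ of a nondecreasing $\Lambda$-Lipschitz function $H$, on an interval of length at most $4$. From $\tilde H,\eta,\Lambda$ one can compute in polynomial time a spline within $O(s\eta)$ of $H$.*

*Proof.* Enclose the critical points of the nonconstant pieces in rational intervals of length at most $\eta/\Lambda$. Together with the break points, this cuts the domain into $O(s)$ intervals. Set $G'=\tilde H'+\eta$ on those where $\tilde H'>0$ throughout, and $G'=\eta$ on the others. Integrate from the value of $\tilde H$ at the left endpoint.

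On an interval of the second kind, $H$ increases by at most $2\eta$, since the interval is short or $\tilde H$ is nonincreasing there. Thus the increments of $G$ and $H$ differ by $O(\eta)$ on every interval. □

If $H\in\mathcal M$ and the interval is $[0,1]$, an affine rescaling of the values makes $G(1)=G(0)+1$, with error still $O(s\eta)$.

For a spline $G$ and a point $x$ in a piece with polynomial $Q$, put
$$\omega_G(x)=\sum_{Q'(\zeta)=0}\frac1{|x-\zeta|},$$
where the sum runs over complex zeros with multiplicity. The *load* of $G$ on $K$ is $\int_K\omega_G$ plus the number of break points in the interior of $K$.

The lower bound on $Q'$ keeps its zeros at distance at least $2^{-\mathrm{poly}(s)}$ from the piece, where $s$ is the size. So the total load is polynomial in $s$. Since $|Q''/Q'|\le\omega_G$, the total variation of $\ln G'$ is polynomial in $s$ too.

The load of a composition $G_m\circ\dots\circ G_1$ on $K$ is the sum of the loads of the factors on the successive images of $K$.

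**Lemma 18 (distortion).** *Let $H$ be a composition of splines with load at most $1/100$ on $K$, and let $x_0$ be the midpoint of $K$. Then $H|_K$ is a polynomial, and*
$$|H'(z)/H'(x_0)-1|\le\tfrac14\qquad\text{for complex }|z-x_0|\le4|K|.$$
*If $K$ and $H(K)$ lie in a fixed bounded set, then $K$ is $O(1)$-regular for $H$ and $H(K)$ is $O(1)$-regular for $H^{-1}$.*

*Proof.* Each image of $K$ lies in a single piece, so $H|_K$ is a polynomial. Suppose the estimate holds for the composition $H_k$ of the first $k$ factors, and put $K_k=H_k(K)$. Then
$$|H_k(z)-H_k(x_0)|\le5H_k'(x_0)|K|\le7|K_k|.$$
Let $\zeta$ be a critical point of the next polynomial, and put $\iota=\int_{K_k}dx/|x-\zeta|$. We have
$$\frac1{100}\ge\iota\ge\frac{|K_k|}{|H_k(x_0)-\zeta|+|K_k|}.$$
It follows that
$$\Big|\frac{H_k(z)-\zeta}{H_k(x_0)-\zeta}-1\Big|\le8\iota.$$
The quotient $H_{k+1}'(z)/H_{k+1}'(x_0)$ is the product of these ratios over all factors so far. It therefore differs from $1$ by at most $e^{8/100}-1<\frac14$, which completes the induction.

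In particular, $H$ is bounded and injective on the disc. By Rouché's theorem, its image contains the open disc of radius $3H'(x_0)|K|$ about $H(x_0)$. This gives both regularity statements. □

A composition with total load $\nu$ therefore has at most $100\nu$ irregular intervals at each depth.

**Lemma 19 (short compositions).** *Given $\eta$ and a list of splines $G_1,\dots,G_M:[-2,2]\to[-\frac32,\frac32]$, one can compute in polynomial time a piecewise polynomial within $\eta$ of $G_M\circ\dots\circ G_1$.*

*Proof.* By Lemma 18, all partial compositions are $B$-tame for some $B$ polynomial in the total size. Compose with one spline at a time and apply Lemma 16 after each step. Each step multiplies the tolerance by at most $2^{B+4}$, so an initial tolerance $\eta2^{-(B+4)M}$ suffices. □

**Lemma 20 (long jumps).** *Let $Q$ be a rational polynomial, and let $z,\sigma,d$ be rational with $|z|\le2$ and $0<d,\sigma\le2$. Suppose $|Q(x)-x|\le2d$ for complex $|x-z|\le\sigma$. Let $1\le N\le\sigma/(100d)$ be an integer given in binary. One can compute in polynomial time a polynomial within $\eta$ of $Q^N$ on $U=[z-4d,z+4d]$.*

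*Proof.* Orbits starting in $|x-z|\le\sigma/2$ stay in $|x-z|\le0.52\sigma$ for $N$ steps. Hence $U$ is $O(1)$-regular for $Q^N$. By Lemma 15 it suffices to evaluate $Q^N$ at points of $U$.

Put $\Delta\phi=\phi\circ Q-\phi$ and $\phi_0(x)=x-z$. Then
$$Q^N-z=\sum_{k=0}^N\binom Nk\Delta^k\phi_0.$$
Fix $1\le k\le N$. By Cauchy's estimate, applying $\Delta$ while shrinking the radius of the disc by $\sigma/(2k)$ multiplies the supremum by at most $8kd/\sigma$. On $|x-z|\le\sigma/2$ this gives
$$\binom Nk|\Delta^k\phi_0|\le\Big(\frac{eN}k\Big)^k\sigma\Big(\frac{8kd}\sigma\Big)^k\le\sigma4^{-k}.$$
We may therefore truncate the sum after $D=O(\log(1/\eta))$ terms. The truncated sum is a linear combination of $Q^i(x)-z$ for $i\le\min\{D,N\}$, with integer coefficients of $O(D\log(2N))$ bits. These few iterates can be computed with rounding, since $|Q'|\le2$ on $|x-z|\le3\sigma/4$. □

**Proof of Theorem 14** It suffices to find a $3\varepsilon$-solution, with $\varepsilon$ a small power of two.

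*Step 1: the exact recursion.* We maintain integers $p,p'$ and $q,q'\ge1$ with $pq'-p'q=1$. The commuting maps $L=F^q-p$ and $R=F^{q'}-p'$ satisfy $L(0)<-\varepsilon$, $R(0)>\varepsilon$, and the following property.

> (T) The intervals $F^k([0,R(0)])$ for $0\le k<q$ and $F^k([L(0),0])$ for $0\le k<q'$ tile $\mathbb R/\mathbb Z$.

There are two stopping rules.

- (S1) If $qq'\ge1/\varepsilon$, return $p/q$. This is valid because $p'/q'\le\operatorname{rot}F\le p/q$.
- (S2) If $|F^m(x)-x-k|\le3\varepsilon$ for some $x$ and integers $k$ and $m\ge1$, return $k/m$. This is valid because $(F+3\varepsilon)^m\ge F^m+3\varepsilon$ and $(F-3\varepsilon)^m\le F^m-3\varepsilon$.

Start with $q=q'=1$, $p'=\lfloor F(0)\rfloor$, and $p=p'+1$. Either all conditions hold or (S2) applies.

Put $x_k=L^k(R(0))$. By commutativity, $L^kR$ maps $[L(0),0]$ onto $[x_{k+1},x_k]$. If $x_1>0$, then (T) persists when $R$ is replaced by $LR$. Indeed, $[0,x_0]$ splits into $[0,x_1]$ and $[x_1,x_0]=R([L(0),0])$, and the images of the second part continue those of $[L(0),0]$.

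A *round* either stops or finds $N\ge0$ with $x_N>\varepsilon$ and $x_{N+1}<-\varepsilon$. It then replaces $R$ by $L^NR$ and $(p',q')$ by $(p'+Np,q'+Nq)$. Finally it conjugates by $x\mapsto-x$, which exchanges the roles of $L$ and $R$. We undo these reflections in the output.

After a reflection, $x_1>\varepsilon$, so $N\ge1$ in every completed round but the first. The denominators grow at least like the Fibonacci numbers. Hence there are $O(\log(1/\varepsilon))$ rounds.

*Step 2: a priori bounds.* On $[-2,2]$ define
$$\hat L=L\circ\pi_{[0,R(0)]},\qquad\hat R=R\circ\pi_{[L(0),0]}.$$
Both take values in $[L(0),R(0)]$, an interval of length at most $1$.

Let $V$ be an upper bound, polynomial in the size of $F$, for the variation of $\ln F'$ over a period. By (T), the variation of $\ln L'$ on $[0,R(0)]$ is at most $V$. Since $R(0)>\varepsilon$, the map $\hat L$ is $e^V/\varepsilon$-Lipschitz. Again by (T), the load of $L$ on $[0,R(0)]$ is at most the load of $F$ over a period, with the integers counted as break points. The same statements hold for $R$. By Lemma 18, $\hat L$ and $\hat R$ are $B$-tame in every round, for one $B$ polynomial in the size of $F$ and $\log(1/\varepsilon)$.

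Fix a power of two $\Lambda\ge(e^V/\varepsilon)^2$ with polynomially many bits. We claim that
$$x-L(x)\ge\varepsilon\text{ on }[0,R(0)]\quad\Longrightarrow\quad\text{all iterates of }\hat L\text{ are }\Lambda\text{-Lipschitz}. \tag{10}$$
The derivative of $\hat L^{k+1}$ vanishes almost everywhere outside the set where $x,L(x),\dots,L^k(x)\in[0,R(0)]$. For $x$ in this set, the intervals $[L^{i+1}(x),L^i(x)]$ with $i<k$ lie in $[0,R(0)]$ and have disjoint interiors. So $\ln(L^k)'$ varies by at most $V$ on $[L(x),x]$. This interval has length at least $\varepsilon$, and its image has length at most $1$. Thus $(L^k)'(x)\le e^V/\varepsilon$. The last step contributes another factor $e^V/\varepsilon$, which proves (10).

*Step 3: finding $N$.* Suppose we hold piecewise polynomials $\tilde L,\tilde R$ of size at most $s$, within $\eta$ of $\hat L,\hat R$. Initially the maps are available exactly. Step 5 will make $\eta$ so small that all errors below are less than $\varepsilon/100$.

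If $\tilde L(x)\ge x-2\varepsilon$ for some $x\in[0,2]$, then $L(y)\ge y-3\varepsilon$ for $y=\pi_{[0,R(0)]}(x)$. Since $L(0)<0$, the intermediate value theorem shows that (S2) applies to $p/q$. Otherwise the hypothesis of (10) holds, and $x_k>0$ implies $k\le1/\varepsilon$.

We keep a counter $k$ with $x_k>\varepsilon$ and an approximation $z$ of $x_k$, starting from $k=0$ and $z=\tilde R(0)$.

- If $|\tilde L(z)|\le2\varepsilon$, then $|x_{k+1}|\le3\varepsilon$, and we stop by (S2).
- If $\tilde L(z)<-2\varepsilon$, we have found $N=k$.
- Otherwise we perform a *block* of steps, as follows.

Let $Q$ be the piece of $\tilde L$ at $z$, and write
$$x-Q(x)=d+\sum_{i\ge1}\alpha_i(x-z)^i,\qquad d>2\varepsilon.$$
Let $Y_0$ consist of $0$, $2$, and the break points of $\tilde L$. Let $\sigma$ be the largest power of two with $\sigma<\operatorname{dist}(z,Y_0)$ and $\sum_i|\alpha_i|\sigma^i\le d/2$. Put $\sigma=0$ if $z\in Y_0$. For the $j$-th block there are two cases.

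- If $\sigma<100d$, put $N_j=1$, $H_j=\hat L$, and $\tilde H_j=\tilde L$.
- Otherwise put $N_j=\lfloor\sigma/(100d)\rfloor$, $U=[z-4d,z+4d]$, and $H_j=\hat L^{N_j}\circ\pi_U$. On $U$ we have $\tilde L^{N_j}=Q^{N_j}$. Let $\tilde H_j$ be the polynomial from Lemma 20 composed with $\pi_U$.

Increase $k$ by $N_j$, and replace $z$ by $\tilde H_j(z)$ rounded to a multiple of $\eta$.

By (10) and telescoping, $\|\tilde H_j-H_j\|_\infty\le2N_j\Lambda\eta$. For the same reason,
$$|z-\hat L^k(x_0)|=O(\Lambda^2\eta/\varepsilon)$$
throughout. In the first case the new $z$ exceeds $2\varepsilon-\eta$. In the second it exceeds $\sigma/2$, because each application of $Q$ moves the point left by between $d/2$ and $3d/2$. Once an orbit of $\hat L$ is nonpositive, it stays negative. Hence in both cases $\hat L^k(x_0)=x_k>\varepsilon$, as required.

It remains to count the blocks. Each one moves $z$ left by at least $\frac12\max\{\varepsilon,\sigma/400\}$. Let $Y$ consist of $Y_0$ and the real parts of the zeros of $x-Q(x)$, for all pieces $Q$ on $[0,2]$. Then $|Y|=O(s)$. Factoring $x-Q(x)$ gives, for $z\notin Y$ and $r>0$,
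$$\sum_i|\alpha_i|r^i\le d\Big(\big(1+r/\operatorname{dist}(z,Y)\big)^s-1\Big).$$
For $r\le\operatorname{dist}(z,Y)/(3s)$ this is less than $d/2$. Hence $\sigma\ge\operatorname{dist}(z,Y)/(6s)$. There are thus $O(s\log(1/\varepsilon))$ blocks between consecutive points of $Y$, and $M=O(s^2\log(1/\varepsilon))$ blocks in total.

*Step 4: updating the maps.* Whenever a projection $\pi_U$ occurs, $U$ contains the current image $[x_{k+1},x_k]$. Hence the new $\hat R$ is exactly
$$H_M\circ\dots\circ H_1\circ\hat R.$$
Every composition $H_M\circ\dots\circ H_j$ is $\Lambda$-Lipschitz, since its derivative is almost everywhere either zero or that of an iterate of $\hat L$.

Let $s'$ bound the sizes of $\tilde R$ and the $\tilde H_j$. Replace these functions by splines using Lemma 17, and compose the splines using Lemma 19. The errors of the factors add up, each multiplied by at most $\Lambda$. Since $\sum_jN_j\le1/\varepsilon$, the result is within $O(s'\Lambda^2\eta/\varepsilon)$ of the new $\hat R$.

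The new $\hat L$ equals $\hat L\circ\pi_{[0,x_N]}$. It is approximated by $\tilde L\circ\pi_{[0,z]}$ within $O(\Lambda^3\eta/\varepsilon)$. Finally, compress both approximations by Lemma 16. This is allowed because the new exact maps are $B$-tame.

*Step 5: precision and running time.* Start with $\eta=2^{-P}$. The tolerance only increases, so compression keeps $s$ below a fixed polynomial in $B$ and $P$ in all rounds. The same then holds for $s'$ and for the time per round.

Each round multiplies $\eta$ by $O(s'\Lambda^4)$. All errors are therefore at most
$$2^{-P}\,(Cs'\Lambda^4)^{O(\log(1/\varepsilon))}.$$
As $\log s'=O(\log(B+P))$, this is below $\varepsilon/100$ for some $P$ polynomial in the size of $F$ and $\log(1/\varepsilon)$. □

**Proof of Theorem 8** Let $I_e$ be explicit. We show that the functions defining $f_\mu$ have piecewise polynomial approximations, to any accuracy $\eta$, that are computable in polynomial time. All these functions are Lipschitz. We may therefore enclose an algebraic break point in a short rational interval and use a constant there.

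*The potential.* Replace the exponentials in (6) by Taylor polynomials and integrate exactly. Two applications approximate $v$. Maximizing over the pieces approximates $\mu_0$. By Lemma 11 we may now assume $\mu-\mu_0\ge2^{-n-1}$.

*The maps $a$ and $b$.* Approximate $h_\mu e^{\lambda t}$ on $[-1,1]$ and cut the approximation into intervals of monotonicity. On each of them, the running maximum is the maximum of a constant and one polynomial. This approximates $A_\mu$ on $[0,1]$. By (3), both $A_\mu/(\mu-\mu_0)$ and $A_\mu+e^{\lambda t}$ stay in a fixed compact subinterval of $(0,\infty)$. There the Taylor series of the logarithm about the midpoint converges geometrically. This approximates $a$ and $b$.

*The inverse.* By Lemma 17, approximate $b$ by a spline $\tilde b\in\mathcal M$. Since $b^{-1}$ is $C$-Lipschitz,
$$\|\tilde b^{-1}-b^{-1}\|_\infty\le C\|\tilde b-b\|_\infty.$$
Using approximations of the critical points, cut $[0,1]$ into polynomially many rational intervals of load at most $1/100$. By Lemma 18, their images are regular for $\tilde b^{-1}$. Evaluate $\tilde b^{-1}$ by bisection and apply Lemma 15 on each image.

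*The rate.* Composing the approximations of $a$ and $b^{-1}$ approximates $f_\mu$, since $a$ is $2^{O(n)}$-Lipschitz. Lemma 17 then gives a spline $F\in\mathcal M$ of polynomial size with $\|F-f_\mu\|_\infty\le\varepsilon/2$. An $\varepsilon/2$-solution for $F$ is an $\varepsilon$-solution for $f_\mu$. Theorem 14 and Lemma 11 prove the first assertion.

Finally, let $I_e\in\mathrm{Pol}([0,1])$ satisfy the Gevrey condition. On an interval of length at most $1/(2Cm^s)$, its Taylor polynomial of degree $m-1$ has error at most $C2^{-m}$. Polynomially many such intervals cover $[0,1]$. Lemma 15 on each of them shows that $I_e$ is explicit. □
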